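\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{asm}{Assumption}
\renewcommand{\theasm}{P.\arabic{asm}}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\vt}{\vartheta}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Simulation-Based Estimation in Non-Regular Models:\\ An $n\log n$ Threshold for Matching the Exact Bayes Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A correctly specified parametric model for $n$ i.i.d.\ observations is accessible only through a black-box simulator. We construct a procedure that calls the simulator $k$ times in total and, if $k/(n\log n)\to\infty$, recovers the exact posterior distribution in total variation and the exact Bayes estimator to first order. The model need not be regular, and its rate of convergence need not be known. We assume scaling conditions of Ibragimov--Has'minskii type on the Hellinger distance, and that likelihood ratios can be approximated by functions with level sets of bounded complexity. Both assumptions hold in identifiable regular models. They also hold, at almost every parameter, for every bounded subanalytic simulator with scalar output whose laws are identifiable, weakly continuous, and have bounded densities. The condition on $k$ is sharp: if it fails, no procedure achieves the same conclusion for all models satisfying the assumptions.
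\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_n$ be independent observations from a member of a parametric family $\{P_\theta:\theta\in\Theta\}$, $\Theta\subseteq\R^m$. The densities $p_\theta$ are not available, but we can draw from $P_\theta$ for any $\theta$ of our choice. The aim of indirect inference (Gouri\'eroux, Monfort and Renault (1993), Gallant and Long (1997)) is to estimate $\theta$ from such draws, ideally as well as one could with the likelihood in hand. Gach and P\"otscher (2011) showed that this is possible for smoothly parameterized, positive Sobolev densities on an interval. Their estimator matches non-parametric maximum likelihood estimators computed from real and from simulated data, and it attains the Cram\'er--Rao bound if the simulated sample is of larger order than $n^2$.

Regularity conditions of this kind concern the very densities that cannot be computed, and simple simulators violate them. For independent uniform $V_i$, the mechanisms
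\[
\theta+V_1,\qquad \theta+V_1+V_2,\qquad \theta+V_1+V_2+V_3
\]
permit estimation of $\theta$ at the rates $n$, $\sqrt{n\log n}$, and $\sqrt n$, respectively. Moving supports and jumps are also typical of auction, search, and frontier models. In such models there is no square-integrable score to be estimated, and maximum likelihood is in general inefficient. The benchmark is the Bayes estimator; see Ibragimov and Has'minskii (1981), Hirano and Porter (2003), and Chernozhukov and Hong (2004). We ask whether simulation can reach this benchmark when the user does not know whether the model is singular, where its singularities lie, or what the rate is, and how many simulations this takes.

We work with a correctly specified model, a compact $\Theta$, and two assumptions on the model. The first is a scaling condition on the Hellinger distance, of the type under which exact Bayes estimators are usually studied. The second requires that likelihood ratios can be approximated by functions whose level sets have bounded complexity. Our results are the following.

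\begin{itemize}
\item If $k/(n\log n)\to\infty$, one procedure, making at most $k$ simulator calls altogether, recovers the exact posterior in total variation under these assumptions. Its mean is asymptotically equivalent to the exact posterior mean at the rate of the model, which may differ between unknown directions in $\Theta$ (Theorem \ref{main}).
\item The assumptions hold in identifiable regular models on $\R^s$, without any smoothness in $x$, and the estimator then attains the Cram\'er--Rao bound (Corollary \ref{cor}). They also hold at almost every $\theta$ for every bounded subanalytic simulator with scalar output, provided its laws are identifiable, weakly continuous, and have bounded densities (Theorem \ref{suban}). Programs of bounded length that apply arithmetic operations, roots, comparisons, and branching to uniform random numbers are subanalytic.
\item If $k/(n\log n)$ does not tend to infinity, every procedure fails to match the exact Bayes estimator in some fixed model satisfying the assumptions. If $k=o(n\log n)$, even the uniform rate of convergence is lost in such a model (Theorem \ref{lower}).
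\end{itemize}

The procedure is a form of indirect inference in which the auxiliary model is itself obtained by simulation:

\begin{enumerate}
\item Enclose the parameter in a sequence of shrinking parallelepipeds, using simulated moment tests and a negligible fraction of the data. This finds the rate and its directions.
\item Estimate likelihood ratios inside the last parallelepiped, and use them to divide the sample space into slightly more than $\log n$ cells. The cell counts are asymptotically sufficient.
\item Estimate the cell probabilities by simulation, and compute the posterior in the resulting multinomial model.
\end{enumerate}

The efficiency results for simulation-based estimators that we are aware of concern regular models. Nickl and P\"otscher (2010) use spline estimators. For twice differentiable simulators they need only a simulated sample of larger order than $n$, which, as in Gach and P\"otscher (2011), is re-evaluated at every $\theta$. Kaji, Manresa and Pouliot (2023) obtain parametric efficiency with an adversarial criterion, and Jiang, Wang and Yang (2026) estimate the score. Frazier, Oka and Zhu (2019) allow discontinuous simulators, and Li (2010) applies indirect inference to auctions, both with $\sqrt n$-asymptotics. Li and Tang (2026) give guarantees for summary statistics learned by neural networks. Gerber and Polyanskiy (2024) study the simulation cost of testing two non-parametric hypotheses.

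Several ideas used below have earlier sources. Estimating likelihood ratios by classifying simulated draws is standard; see Cranmer, Pavez and Louppe (2015). Conditions on their level sets appear in $\rho$-estimation; see Baraud, Birg\'e and Sart (2017) and Baraud (2016). That logarithmically many cells preserve the Hellinger distance between two \emph{known} laws up to a constant is due to Bhatt, Nazer, Ordentlich and Polyanskiy (2021) and Pensia, Jog and Loh (2024). Here the cells have to be learned, the loss has to vanish, and one partition has to serve a continuum of laws. Our treatment of posterior tails follows the testing approach of Le Cam, Birg\'e (1983), and Ghosal, Ghosh and van der Vaart (2000).

Sections \ref{s2} and \ref{s3} contain the notation, the assumptions, and sufficient conditions for them. Section \ref{s4} treats the auxiliary estimators. Section \ref{s5} defines the procedure and gives the upper and lower bounds. The longer proofs are in the appendices.

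\section{Preliminaries and Notation}\label{s2}

Let $(\Omega,\mathcal A)$ be a measurable space. We write $Pf=\int f\,dP$ and $\|f\|_P=(Pf^2)^{1/2}$. Euclidean and operator norms are denoted by $\|\cdot\|$. Positive constants $c,C$ may change from line to line, and $\lesssim$, $\asymp$ denote inequalities up to such constants.

\subsection{Hellinger Distance and Contrasts}

For probability measures $P,Q$ with densities $p,q$, put $h(P,Q)=\|\sqrt p-\sqrt q\|_2$. Recall that $\|P-Q\|_{TV}:=\sup_E|P(E)-Q(E)|\le h(P,Q)$, that $h^2$ is convex and is subadditive over products, and that Markov kernels do not increase $h$. For $|f|\le1$ and $h=h(P,Q)$, the triangle and Cauchy--Schwarz inequalities give
\begin{equation}\label{basic}
\big|\|f\|_P-\|f\|_Q\big|\le h,\qquad |(P-Q)f|\le h\,(2\|f\|_P+h).
\end{equation}
Let $M=(P+Q)/2$. The \emph{contrast} of $P$ and $Q$ is $g=(p-q)/(p+q)$, defined $M$-a.e. It satisfies $dP=(1+g)dM$, $dQ=(1-g)dM$, and $h/\sqrt2\le\|g\|_M\le h$. Since $(P-Q)f=2M(fg)$,
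\begin{equation}\label{sep}
\|f-g\|_M\le h/8\quad\Longrightarrow\quad (P-Q)f\ge\tfrac34h^2\ \text{ and }\ \|f\|_P,\|f\|_Q\le2h .
\end{equation}
For a finite measurable partition $\E$ of $\Omega$, let $P^\E$ be the vector of cell probabilities, and put $h^\E(P,Q)=h(P^\E,Q^\E)$.

\subsection{Bracketing and Auxiliary Classes}

We say that $\mathcal C\subseteq\mathcal A$ has \emph{bracketing dimension} at most $d$, where $d\ge1$, if the following holds for every probability measure $Q$ and every $\eps\in(0,1]$. There are at most $(e/\eps)^d$ pairs of measurable sets $L\subseteq U$ with $Q(U\setminus L)\le\eps$ such that each member of $\mathcal C$ lies between the two sets of some pair.

\emph{Auxiliary classes} are countable classes $\G_1\subseteq\G_2\subseteq\cdots$ of measurable functions $\Omega\to[-1,1]$ that contain $0$ and have the following property: the sets $\{f>t\}$ and $\{f<-t\}$, for $f\in\G_K$ and $t>0$, have bracketing dimension at most $d_K<\infty$.

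On $\R^s$ one choice serves all our examples. A set has \emph{complexity} at most $K$ if it is a Boolean combination of at most $K$ sets $\{q>0\}$, with polynomials $q$ of degree at most $K$. On the line, bounded complexity means a bounded number of intervals. The \emph{standard class} $\G_K$ consists of the functions with finitely many values, all rational and in $[-1,1]$, whose level sets $\{f>t\}$, $t\in\R$, have complexity at most $K$ with real algebraic coefficients. The number of values is not restricted.

\begin{prop}\label{standard}
(a) The standard classes are auxiliary classes.

(b) Let $M$ be a probability measure with a Lebesgue density. If all level sets of $f:\R^s\to[-1,1]$ have complexity at most $K$, then $f$ belongs to the $L^2(M)$-closure of $\G_K$.
\end{prop}

The proof is in Appendix \ref{appA}.

\section{The Framework and Assumptions}\label{s3}

Let $\Theta\subseteq\R^m$ be compact. Let $P_\theta$ have a density $p_\theta(x)$, jointly measurable in $(x,\theta)$, with respect to a $\sigma$-finite measure $\lambda$. A \emph{call} at $\theta$ returns a fresh draw from $P_\theta$. A \emph{procedure with budget $k$} sees the data and makes at most $k$ calls. It may be randomized, and it may choose each $\theta$ on the basis of the data and the earlier calls. It has no other information about the model.

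Fix auxiliary classes and an interior point $\theta_0$ of $\Theta$. Write
\[
h(\theta,\theta')=h(P_\theta,P_{\theta'}),\qquad h_0(\theta)=h(\theta,\theta_0),\qquad B(r)=\{\theta\in\Theta:h_0(\theta)\le r\}.
\]
Let $g_{\theta\theta'}$ and $M_{\theta\theta'}$ be the contrast and the average of $P_\theta$ and $P_{\theta'}$. \emph{Throughout, $\Pi$ is a prior on $\Theta$ whose Lebesgue density is bounded, and is bounded away from zero near $\theta_0$.} The exact posterior and its mean are
\[
\Pi_n(d\theta)\propto\prod_{i=1}^np_\theta(X_i)\,\Pi(d\theta),\qquad \bar\theta_n=\int\theta\,\Pi_n(d\theta).
\]
All probability statements about estimators are frequentist.

\begin{asm}\label{P1}
There are a neighborhood $U\subseteq\Theta$ of $\theta_0$, constants $A\ge1$ and $\alpha\in(0,1]$, and nonsingular matrices $T_r$, $0<r\le1$, with $\|T_r\|\to0$ as $r\to0$, such that for every $r$
\begin{align}
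h(\theta,\theta')&\le Ar\,(1+\|u\|+\|u'\|)^A\|u-u'\|^\alpha&&(\theta,\theta'\in U),\label{P1a}\\
\|u\|&\le A\,(1+h_0(\theta)/r)^A&&(\theta\in\Theta),\label{P1b}
\end{align}
where $u=T_r^{-1}(\theta-\theta_0)$ and $u'=T_r^{-1}(\theta'-\theta_0)$.
\end{asm}

This is modeled on the conditions in Section I.5 of Ibragimov and Has'minskii (1981). The matrix $T_{1/\sqrt n}$ is the scale of the estimation error. For example, if $h(\theta,\theta')\asymp\sum_i|\theta_i-\theta_i'|^{\alpha_i}$ on $\Theta$ with $0<\alpha_i\le1$, the assumption holds with $T_r=\operatorname{diag}(r^{1/\alpha_i})$. A regular coordinate has $\alpha_i=1$, and the location of a jump has $\alpha_i=1/2$.

\begin{asm}\label{P2}
There are numbers $\eps_K\to0$ such that, for all $K$ and all $\theta,\theta'\in\Theta$,
\[
\inf_{f\in\G_K}\|f-g_{\theta\theta'}\|_{M_{\theta\theta'}}\le\eps_K\,\big(h_0(\theta)+h_0(\theta')\big).
\]
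\end{asm}

No rate is imposed on $\eps_K$. The procedure will use none of $A$, $\alpha$, $T_r$, $\eps_K$.

We record some consequences of Assumption \ref{P1}. Let $D(r,R)=\{\theta_0+T_ru:\|u\|\le R\}$.

\begin{lem}\label{geom}
Suppose Assumption \ref{P1} holds.

(a) For all $r\le1$ and $R>0$ we have $B(Rr)\subseteq D(r,A(1+R)^A)$, $\Pi(B(Rr))\le C(1+R)^{Am}|\det T_r|$, and $\|T_r^{-1}\|\le Cr^{-A}$.

(b) Given $R,\eps>0$, there are constants $c,C$ such that, for all small $r$, the following hold: $D(r,R)\subseteq U\cap B(Cr)$; the set $B(Rr)$ can be covered by $C$ sets of $h$-diameter at most $\eps r$; and $\Pi\{\theta:h(\theta,\theta')\le\eps r\}\ge c|\det T_r|$ for all $\theta'\in B(Rr)$.
\end{lem}

\begin{proof}
Part (a) follows from (\ref{P1b}); for the last claim use $h\le\sqrt2$ and that $\theta_0$ is interior. For fixed $R'$ and small $r$, the set $D(r,R')$ lies in $U$, the prior density is bounded below on it, and (\ref{P1a}) gives $h(\theta,\theta')\le Cr\|u-u'\|^\alpha$ there. Together with (a), this gives (b).
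\end{proof}

The next two results provide models that satisfy the assumptions. They are proved in Appendix \ref{appA}.

\begin{prop}\label{examples}
Let $\Omega=\R^s$ with Lebesgue measure and the standard classes. Each of the following conditions implies Assumption \ref{P2}.

(a) The sets $\{p_\theta>tp_{\theta'}\}$, for $t\ge0$ and $\theta,\theta'\in\Theta$, have bounded complexity.

(b) We have $\sqrt{p_\theta}=\psi_\theta1_{C_\theta}$, where the sets $C_\theta$ have bounded complexity and $\theta\mapsto\psi_\theta\ge0$ is continuous from $\Theta$ into $L^2(\lambda)$ and Fr\'echet differentiable at $\theta_0$. Moreover, $h_0(\theta)\gtrsim\|\theta-\theta_0\|$ on $\Theta$.

If $C_\theta=\R^s$ for all $\theta$ in (b), then $\lambda$ may be any $\sigma$-finite Borel measure.
\end{prop}

Part (b) allows a support that moves with $\theta$ and has a polynomial boundary, as in frontier regression.

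For scalar output, both assumptions can be deduced from the form of the simulation mechanism. A function is \emph{globally subanalytic} if it is definable in the real field expanded by all functions that are analytic near a compact box and restricted to that box. This class contains the semialgebraic functions. It is closed under composition, case distinctions, sorting, and optimization over some of the variables. Its members need not be continuous.

\begin{thm}\label{suban}
Let $\Theta$ be a compact box, and let $\rho:[0,1]^\ell\times\Theta\to\R$ be bounded and globally subanalytic. Let $P_\theta$ be the law of $\rho(V,\theta)$ for $V$ uniform on $[0,1]^\ell$. Suppose that each $P_\theta$ has a bounded Lebesgue density, and that $\theta\mapsto P_\theta$ is injective and weakly continuous. Then Assumptions \ref{P1} and \ref{P2} hold, with the standard classes, at Lebesgue-almost every $\theta_0\in\Theta$.
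\end{thm}

\section{Auxiliary Estimators}\label{s4}

\subsection{Rates of Convergence for Estimated Contrasts}

The following inequality is proved in Appendix \ref{appB}. It loses only a single logarithm, which is what makes the final budget sharp.

\begin{prop}\label{dev}
Let $n\ge3$, $\delta\in[1/n,1]$, and $k\ge d_K\delta^{-2}\log n$. Let $\hat P$ be the empirical measure of $k$ independent draws from $P$. There is an absolute constant $C$ such that, with probability at least $1-1/n$,
\[
|(\hat P-P)f|+|(\hat P-P)f^2|\le C\delta\,(\|f\|_P+\delta)\qquad\text{for all }f\in\G_K .
\]
\end{prop}

Let $\tau$ be an integer with $2\le\tau\le\sqrt n$, let $r\in[n^{-1/2},1]$, and let $\Gamma\subseteq\Theta$ be finite. To \emph{estimate the contrasts on $\Gamma$ at resolution $r$} means the following. Make $\lceil d_\tau\tau^2r^{-2}\log n\rceil$ calls at each $\vt\in\Gamma$, with empirical measure $\hat P_\vt$. For each ordered pair, let $\hat g_{\vt\vt'}$ be the first element, in a fixed enumeration of $\G_\tau$, that minimizes
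\begin{equation}\label{ls}
\tfrac12(\hat P_\vt+\hat P_{\vt'})f^2-(\hat P_\vt-\hat P_{\vt'})f
\end{equation}
up to $n^{-2}$.

\begin{lem}\label{rate}
Suppose Assumption \ref{P2} holds. With probability at least $1-|\Gamma|/n$ we have, for all $\vt,\vt'\in\Gamma$ and $f\in\G_\tau$,
\begin{gather}
|(\hat P_\vt-P_\vt)f|\le\frac{Cr}\tau(\|f\|_{P_\vt}+r),\qquad \big|\|f\|_{\hat P_\vt}-\|f\|_{P_\vt}\big|\le\frac{Cr}\tau,\label{r1}\\
\|\hat g_{\vt\vt'}-g_{\vt\vt'}\|_{M_{\vt\vt'}}\le C(\eps_\tau+\tau^{-1/2})\big(h_0(\vt)+h_0(\vt')+r\big).\label{r2}
\end{gather}
\end{lem}

\begin{proof}
Apply Proposition \ref{dev} with $\delta=r/\tau$ to each sample. This gives (\ref{r1}), because $|x^2-y^2|\le C\delta(y+\delta)$ implies $|x-y|\lesssim\delta$ for $x,y\ge0$.

Now drop the subscripts. The expectation of (\ref{ls}) is $\|f-g\|_M^2-\|g\|_M^2$, and (\ref{ls}) deviates from it by at most $C\delta(\|f\|_M+\delta)$. Put $e=\|\hat g-g\|_M$ and $a=\inf_{f\in\G_\tau}\|f-g\|_M\le\|g\|_M$. Then $e^2\le a^2+C\delta(e+\|g\|_M+\delta)$, and hence $e^2\le2a^2+C\delta(\|g\|_M+\delta)$. Since $\|g\|_M\le h_0(\vt)+h_0(\vt')$, this proves (\ref{r2}).
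\end{proof}

\subsection{Nearly Sufficient Partitions}

A partition that approximates a contrast preserves the corresponding Hellinger distance. A partition that preserves all pairwise distances in a finite family is nearly sufficient for it. The second statement is a quantitative form of the principle of Halmos and Savage (1949) that pairwise sufficiency implies sufficiency.

\begin{lem}\label{part}
Let $\E$ be a finite partition.

(a) Let $e$ be the $L^2(M)$-distance from the contrast of $P$ and $Q$ to the functions that are constant on cells. Then $h(P,Q)-h^\E(P,Q)\le4\sqrt{e\,h(P,Q)}$.

(b) Given $P_1,\dots,P_I$, there is a kernel $\kappa$ from $\E$ to $\Omega$, with $\kappa(\cdot|E)$ concentrated on $E$, such that for every $i$
\[
h(P_i,P_i^\E\kappa)^2\le\sum_{j=1}^I\big[h(P_i,P_j)^2-h^\E(P_i,P_j)^2\big].
\]
\end{lem}

\begin{proof}
(a) Let $\bar g$ be the conditional expectation of $g$ given $\E$ under $M$. Put $d\bar P=(1+\bar g)dM$ and $d\bar Q=(1-\bar g)dM$. Then $h(\bar P,\bar Q)=h^\E(P,Q)$ and $e=\|g-\bar g\|_M\le\|g\|_M$. The quantity $(\sqrt{1+g}-\sqrt{1+\bar g})^2$ is at most $2(g-\bar g)^2$ where $g\ge-1/2$. Elsewhere it is at most $|g-\bar g|\le2|g||g-\bar g|$. Thus $h(P,\bar P)^2\le4e\,h(P,Q)$. The same bound holds for $Q$, and the triangle inequality finishes the proof.

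(b) Let $j(E)$ maximize $P_j(E)$, and put $\kappa(\cdot|E)=P_{j(E)}(\cdot|E)$. On cells that are null for all $j$, choose any probability measure. With $h_E(i,j)=h(P_i(\cdot|E),P_j(\cdot|E))$, direct calculation gives
\begin{gather*}
h(P_i,P_i^\E\kappa)^2=\sum_EP_i(E)\,h_E(i,j(E))^2,\\
h(P_i,P_j)^2-h^\E(P_i,P_j)^2=\sum_E\sqrt{P_i(E)P_j(E)}\,h_E(i,j)^2.
\end{gather*}
The claim follows from $P_i(E)\le P_{j(E)}(E)$.
\end{proof}

\section{Simulation-Based Bayes Estimators}\label{s5}

The procedure has one tuning integer $\tau\ge2$. For a parallelepiped $S=z+W[-1,1]^m$, let
\[
\Gamma(S)=z+W\big(2^{-\tau}\mathbb Z^m\cap[-1,1]^m\big).
\]
This grid has $N=(2^{\tau+1}+1)^m$ points and divides $S$ into congruent \emph{tiles}. Put $r_j=2^{-j}/\tau$, and let $J$ be the largest integer with $r_J\ge\tau^2/\sqrt n$. From the beginning of the sample, set aside disjoint batches of sizes
\[
n_j=\lceil\tau^2(J-j+1)r_j^{-2}\rceil,\qquad j=1,\dots,J,
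\]
with empirical measures $\mathbb P_j$. Their total size is at most $Cn/\tau^2$. Let $n'$ be the number of remaining observations.

\medskip\noindent\emph{Localization.} Let $S_0$ be a fixed cube containing $\Theta$. For $j=1,\dots,J$, estimate the contrasts on $\Gamma_j=\Gamma(S_{j-1})\cap\Theta$ at resolution $r_j$. A point $\vt\in\Gamma_j$ \emph{survives} if
\begin{equation}\label{survive}
|(\mathbb P_j-\hat P_\vt)\hat g_{\vt\vt'}|\le8r_j\big(\|\hat g_{\vt\vt'}\|_{\hat P_\vt}+r_j\big)\qquad\text{for all }\vt'\in\Gamma_j.
\end{equation}
Choose survivors $z_0,\dots,z_m$ that maximize $|\det W|$, where $W=(z_1-z_0,\dots,z_m-z_0)$. Set $S_j=z_0+W[-1,1]^m$.

\medskip\noindent\emph{Partition.} Let $S=S_J$, and estimate the contrasts on $\Gamma(S)$ at resolution $n^{-1/2}$. Collect them in a vector $G(x)\in[-1,1]^{N^2}$ with maximum norm $|G(x)|$. Give $x$ the label $0$ if $|G(x)|\le1/n$. Otherwise define $i$ by $2^{-i-1}<|G(x)|\le2^{-i}$, and give $x$ the label $(i,\lfloor2^iN\tau^3G(x)\rfloor)$, rounding coordinatewise. The labels define a partition $\E$ with
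\[
|\E|\le1+(2N\tau^3+1)^{N^2}(1+\log_2n).
\]

\noindent\emph{Auxiliary likelihood.} Make $\tau^3N|\E|n$ further calls at each $\vt\in\Gamma(S)$, and record the relative frequencies of the cells. For $\theta\in S$, let $q_\theta$ be the frequency vector at a vertex, chosen by a fixed rule, of a tile containing $\theta$. With $E(x)$ denoting the cell of $x$, define
\begin{equation}\label{post}
\hat\Pi_n(d\theta)\propto1_S(\theta)\prod_{i>n-n'}q_\theta(E(X_i))\,\Pi(d\theta),\qquad \hat\theta_n=\int\theta\,\hat\Pi_n(d\theta).
\end{equation}
If a step cannot be carried out (for instance, if $W$ is singular, if $S\not\subseteq\Theta$, or if the normalizing constant vanishes), set $\hat\Pi_n=\Pi$.

\medskip
Since $\sum_jr_j^{-2}\le2n/\tau^4$, the total number of calls is always at most $c(\tau)\,n\log n$, where $c(\tau)$ depends only on $\tau$, $m$, and $d_\tau$. Given a budget $k(n)$, let $\tau=\tau_n$ be the largest integer satisfying
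\begin{equation}\label{tau}
\tau\le\log\log n\qquad\text{and}\qquad c(\tau)\,n\log n\le k(n).
\end{equation}
If $k(n)/(n\log n)\to\infty$, then $\tau_n\to\infty$.

\subsection{Localization}

\begin{prop}\label{local}
Suppose Assumptions \ref{P1} and \ref{P2} hold and $k(n)/(n\log n)\to\infty$. Let the data have law $P_{\theta_n}$, where $h_0(\theta_n)=O(n^{-1/2})$. Put $C_1=(2m+1)A\,46^A$. Then, with probability tending to one,
\begin{equation}\label{inv}
B(r_j/2)\subseteq S_j\subseteq D(r_j,C_1)\qquad\text{for }j=1,\dots,J.
\end{equation}
\end{prop}

\begin{proof}
\textbf{Step 1: A good event.} The conclusions of Lemma \ref{rate} hold at all stages, except with probability at most $NJ/n\to0$. The contrasts estimated at stage $j$ are independent of batch $j$. By Bernstein's inequality, each such function $f$ therefore satisfies
\begin{equation}\label{bern}
|(\mathbb P_j-P_{\theta_n})f|\le r_j(\|f\|_{P_{\theta_n}}+r_j),
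\end{equation}
except with probability at most $2\exp(-n_jr_j^2/4)$. These probabilities sum to at most $2N^2\sum_{l\ge1}e^{-\tau^2l/4}\to0$. We work on the event where all these inequalities hold. Below, $n$ is large, in a way that does not depend on $j$.

\textbf{Step 2: The grid is fine enough.} Argue by induction on $j$, and write $r=r_j$. We have $B(r)\subseteq S_{j-1}$. We claim that each tile of $S_{j-1}$ that meets $B(r)$ lies in $U$ and has $h$-diameter at most $r/2$.

For $j\ge2$ the tile lies in $D(2r,C_1)$, and its diameter in the coordinates $T_{2r}^{-1}(\theta-\theta_0)$ is at most $C_12^{-\tau}$. For $j=1$, its diameter in the coordinates $T_r^{-1}(\theta-\theta_0)$ is at most $C\tau^A2^{-\tau}$ by Lemma \ref{geom}(a), so that it lies in $D(r,C)$. In both cases the claim follows from Lemma \ref{geom}(b) and (\ref{P1a}). Consequently, $B(r/2)$ is contained in the convex hull of $\Gamma_j\cap B(r)$.

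\textbf{Step 3: Near points survive.} Let $\vt\in\Gamma_j\cap B(r)$. Then $h(\vt,\theta_n)\le2r$. By (\ref{basic}) and (\ref{bern}), every contrast $f$ estimated at this stage satisfies
\begin{equation}\label{seven}
|(\mathbb P_j-P_\vt)f|\le7r(\|f\|_{P_\vt}+r).
\end{equation}
Together with (\ref{r1}), this implies (\ref{survive}).

\textbf{Step 4: Far points do not.} Let $\vt$ be a survivor. Pick $\vt'\in\Gamma_j\cap B(r)$, and put $H=h(\vt,\vt')$ and $f=\hat g_{\vt\vt'}$. Suppose $H\ge r$. The right-hand side of (\ref{r2}) is then at most $H/8$, so (\ref{sep}) applies. By (\ref{survive}) and (\ref{r1}), $|(\mathbb P_j-P_\vt)f|\le9r(\|f\|_{P_\vt}+r)$. Combining this with (\ref{seven}) for $\vt'$ gives
\[
\tfrac34H^2\le(P_\vt-P_{\vt'})f\le16r(2H+r).
\]
Hence $H\le44r$, and all survivors lie in $B(45r)\subseteq D(r,A\,46^A)$.

\textbf{Step 5: Conclusion.} Step 4 gives $S_j\subseteq D(r,C_1)$. By Steps 2 and 3, the convex hull of the survivors contains $B(r/2)$. This set has interior points, so $W$ is nonsingular. If $z_0+Wu$ is a survivor, substituting it for $z_i$ multiplies $\det W$ by $u_i$. Maximality yields $|u_i|\le1$ for all $i$. Thus $S_j$ contains all survivors, and hence $B(r/2)$.
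\end{proof}

\subsection{Asymptotic Equivalence to the Exact Bayes Estimator}

\begin{thm}\label{main}
Let $k(n)/(n\log n)\to\infty$, and let $\hat\Pi_n$ and $\hat\theta_n$ be given by (\ref{post}) and (\ref{tau}), so that at most $k(n)$ calls are made. Suppose Assumptions \ref{P1} and \ref{P2} hold. Let the data have law $P_{\theta_n}$, where $h_0(\theta_n)=O(n^{-1/2})$; in particular, $\theta_n=\theta_0$ is allowed. Then, for every $b\ge0$,
\begin{equation}\label{tv}
\int\big(1+\|T_{1/\sqrt n}^{-1}(\theta-\theta_0)\|\big)^b\,|\hat\Pi_n-\Pi_n|(d\theta)=o_P(1).
\end{equation}
Moreover,
\[
T_{1/\sqrt n}^{-1}(\hat\theta_n-\bar\theta_n)=o_P(1)\qquad\text{and}\qquad T_{1/\sqrt n}^{-1}(\hat\theta_n-\theta_n)=O_P(1).
\]
\end{thm}

\begin{proof}
We show that, for a deterministic sequence $\eta_n\to0$ and with probability tending to one,
\begin{gather}
B\big(1/(\eta_n\sqrt n)\big)\subseteq S\subseteq B(\eta_n),\label{c1}\\
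h(\theta,\theta')-h^\E(P_\theta,P_{\theta'})\le\eta_n\big(h_0(\theta)+h_0(\theta')+n^{-1/2}\big)\qquad(\theta,\theta'\in S),\label{c2}\\
h(q_\theta,P_\theta^\E)\le\eta_nn^{-1/2}\qquad(\theta\in S).\label{c3}
\end{gather}

\textbf{Step 1.} Note that $\tau^2\le\sqrt n\,r_J<2\tau^2$. Proposition \ref{local} and Lemma \ref{geom} give $B(r_J/2)\subseteq S\subseteq U\cap B(Cr_J)$, which proves (\ref{c1}). By (\ref{P1a}), the tiles of $S$ have $h$-diameter at most $Cr_J2^{-\alpha\tau}=o(n^{-1/2})$. It therefore suffices to prove (\ref{c2}) and (\ref{c3}) for the grid points and their frequency vectors.

\textbf{Step 2.} Work on the event of Lemma \ref{rate} for $\Gamma(S)$ and $r=n^{-1/2}$. Fix grid points $\vt,\vt'$, and let $M=M_{\vt\vt'}$. The average of any two laws on the grid is within Hellinger distance $Cr_J$ of $P_{\theta_0}$. By (\ref{r2}) and (\ref{basic}), every coordinate of $G$ therefore has $L^2(M)$-norm at most $Cr_J$. Hence $\||G|\|_M\le CNr_J$.

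Each coordinate of $G$ differs from a function of the label by at most $2|G|/(N\tau^3)+1/n$. This bound has $L^2(M)$-norm at most $C/(\tau\sqrt n)$. Using (\ref{r2}) again, the distance from $g_{\vt\vt'}$ to the functions that are constant on cells is at most
\[
C(\eps_\tau+\tau^{-1/2})\big(h_0(\vt)+h_0(\vt')+n^{-1/2}\big).
\]
Lemma \ref{part}(a) now gives (\ref{c2}).

\textbf{Step 3.} If $\hat q$ is the frequency vector of $l$ draws from a law $q$ on $\E$, then $\mathrm E\,h(\hat q,q)^2\le\mathrm E\sum(\hat q-q)^2/q\le|\E|/l$. By Markov's inequality, all $N$ frequency vectors are within $1/(\tau\sqrt n)$ of their targets, except with probability $1/\tau$. This proves (\ref{c3}).

\textbf{Step 4.} Proposition \ref{stab} in Appendix \ref{appC} shows that
\begin{equation}\label{tvh}
\int(1+\sqrt n\,h_0)^b\,d|\hat\Pi_n-\Pi_n|=o_P(1),\qquad \int(1+\sqrt n\,h_0)^b\,d\Pi_n=O_P(1)
\end{equation}
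for all $b$, provided (\ref{c1})--(\ref{c3}) hold with probability tending to one and $(S,\E,q)$ is independent of the last $n'$ observations. The latter holds by construction. Now (\ref{P1b}) gives (\ref{tv}). The claims on $\hat\theta_n$ follow on taking $b=1$ in (\ref{tv}), because $T_{1/\sqrt n}^{-1}(\theta_n-\theta_0)$ is bounded.
\end{proof}

Thus $\hat\theta_n$ inherits every limit distribution of the normalized exact Bayes estimator, also under local alternatives. For the three mechanisms in the Introduction, the same procedure attains the rates $n$, $\sqrt{n\log n}$, and $\sqrt n$.

\begin{cor}\label{cor}
Let $\Omega=\R^s$ with the standard classes, let $k(n)/(n\log n)\to\infty$, and let the data have law $P_{\theta_0}$.

(a) Suppose $\theta\mapsto\sqrt{p_\theta}\in L^2(\lambda)$ is continuous on $\Theta$, Lipschitz near $\theta_0$, and differentiable at $\theta_0$ with nonsingular Fisher information $I(\theta_0)$. Suppose that $P_\theta\ne P_{\theta_0}$ for $\theta\neq\theta_0$, and that the prior density is continuous at $\theta_0$. Then $\sqrt n(\hat\theta_n-\theta_0)\rightsquigarrow N(0,I(\theta_0)^{-1})$.

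(b) For a simulator as in Theorem \ref{suban} and a prior density that is continuous and positive on $\Theta$, the conclusions of Theorem \ref{main} hold for almost every $\theta_0$.
\end{cor}

\begin{proof}
In (a), compactness gives $h_0(\theta)\gtrsim\|\theta-\theta_0\|$. So Assumption \ref{P1} holds with $T_r$ equal to $r$ times the identity, and Assumption \ref{P2} holds by Proposition \ref{examples}(b). The exact posterior mean has the stated limit by Theorem 10.8 in van der Vaart (1998); the uniformly consistent tests needed there are constructed in Step 1 of Appendix \ref{appC}. Part (b) combines Theorems \ref{suban} and \ref{main}.
\end{proof}

\subsection{Necessity of the Growth Condition}

Let $\Omega=[0,1]$ and $\Theta=[-1/2,1/2]$, with the uniform prior. For a sufficiently large absolute constant $C_0$, let $\mathfrak M$ be the class of models such that
\[
\tfrac14\le p_\theta\le\tfrac74,\qquad C_0^{-1}|\theta-\theta'|\le h(\theta,\theta')\le C_0|\theta-\theta'|,
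\]
and such that every set $\{p_\theta>tp_{\theta'}\}$ is a union of at most $C_0$ intervals. These models satisfy Assumptions \ref{P1} and \ref{P2} at every interior point, with $T_r=r$.

\begin{thm}\label{lower}
Let $\check\theta_n$ be any sequence of procedures with budgets $k(n)$.

(a) If $\liminf k(n)/(n\log n)<\infty$, there is a model in $\mathfrak M$, not depending on $n$, in which $\sqrt n(\check\theta_n-\bar\theta_n)$ does not converge to zero in probability under $\theta_0=0$.

(b) If $\liminf k(n)/(n\log n)=0$, there are a model in $\mathfrak M$, not depending on $n$, and $\theta_n\to0$ such that $\sqrt n(\check\theta_n-\theta_n)$ is not bounded in probability under $\theta_n$.
\end{thm}

The proof is in Appendix \ref{appD}. For comparison with (b), the exact posterior mean is $\sqrt n$-consistent uniformly near $0$ in these models; see Theorem I.5.2 in Ibragimov and Has'minskii (1981).

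\begin{remark}
(i) By Theorems \ref{main} and \ref{lower}(a), a procedure that matches the exact Bayes estimator in all models satisfying Assumptions \ref{P1} and \ref{P2} (with the standard classes) exists if and only if $k(n)/(n\log n)\to\infty$. Smaller classes of models, or control over the random seeds, may allow smaller budgets.

(ii) The results count simulator calls. The function $c(\tau)$ grows very fast, and no claim is made about running time or about performance at moderate $n$.

(iii) The equivalence in Theorem \ref{main} holds in probability; we do not claim convergence of unbounded risks. In contrast to Gach and P\"otscher (2011), we do not treat misspecified models.
\end{remark}

\appendix

\section{Appendix: Proofs for Sections \ref{s2} and \ref{s3}}\label{appA}

\begin{proof}[Proof of Proposition \ref{standard}]
(a) We use the random sampling argument of computational geometry; cf.\ Braverman, Kol, Moran and Saxena (2021). Let $v(x)\in\R^D$ be the vector of monomials of degree at most $K$, and consider the sets $\{w'v>0\}$ for $w\in[-1,1]^D$. For a relatively open simplex $\Delta$ in the cube, let $L_\Delta$ and $U_\Delta$ be the intersection and the union of these sets over $w\in\Delta$. Then $U_\Delta\setminus L_\Delta$ consists of those $x$ for which $w'v(x)$ is positive at one vertex of $\Delta$ and negative at another.

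These differences form a Vapnik--Chervonenkis class. Given $Q$ and $\eps$, there are therefore at most $C\eps^{-2}$ points $x_i$ such that each difference of $Q$-measure greater than $\eps$ contains one of them. The hyperplanes $w'v(x_i)=0$ cut the cube into a polyhedral complex. Its barycentric subdivision has at most $(C/\eps)^C$ relatively open simplices. On each of them every $w'v(x_i)$ has constant sign, so that $Q(U_\Delta\setminus L_\Delta)\le\eps$. For Boolean combinations of $K$ sets, combine brackets of size $\eps/K$.

(b) By rounding we may assume that $f$ has finitely many values, all rational. It is then described by finitely many nested sets. Consider the coefficient vectors for which the same Boolean formulas give nested sets and the same polynomials vanish identically. They form a semialgebraic set defined over $\mathbb Q$, in which points with real algebraic coordinates are dense by the Tarski--Seidenberg principle. As the coefficients converge within this set, the indicators converge Lebesgue-a.e.
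\end{proof}

\begin{proof}[Proof of Proposition \ref{examples}]
(a) Take the version of $g_{\theta\theta'}$ that equals $-1$ where both densities vanish. For $-1\le t<1$ we have $\{g_{\theta\theta'}>t\}=\{p_\theta>\frac{1+t}{1-t}p_{\theta'}\}$. By Proposition \ref{standard}(b), $\eps_K=0$ for large $K$.

(b) By a step function we mean a finite linear combination of indicators of boxes with rational vertices. For a step function $f$ with $|f|\le1$, put
\[
e(\theta,\theta',f)=\bigg\|\frac{\psi_\theta^2-\psi_{\theta'}^2-f\,(\psi_\theta^2+\psi_{\theta'}^2)}{\sqrt{2(\psi_\theta^2+\psi_{\theta'}^2)}}\bigg\|_2 ,
\]
with $0/0=0$. Redefine $f$ as $1$ on $C_\theta\setminus C_{\theta'}$ and as $-1$ outside $C_\theta$. The resulting function is within $e(\theta,\theta',f)$ of $g_{\theta\theta'}$ in $L^2(M_{\theta\theta'})$. The complexity of its level sets is bounded in terms of the number of boxes. Given $\eps>0$, it thus suffices to achieve
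\[
e(\theta,\theta',f)\le2\eps\,(\|\theta-\theta_0\|+\|\theta'-\theta_0\|)
\]
with a bounded number of boxes. If $C_\theta=\R^s$ for all $\theta$, rounding the values replaces the use of Proposition \ref{standard}(b).

The derivative $\dot\psi$ vanishes a.e.\ on $\{\psi_{\theta_0}=0\}$, since $\psi_\theta\ge0$ and $\theta_0$ is interior. Hence there is a vector $\phi$ of step functions with $\|\dot\psi-\phi\,\psi_{\theta_0}\|_2\le\eps$. For $\theta,\theta'$ near $\theta_0$, take $f=\langle\theta-\theta',\phi\rangle$. The function $\tilde\psi=(\psi_\theta^2+\psi_{\theta'}^2)/(\psi_\theta+\psi_{\theta'})$ lies between $\psi_\theta$ and $\psi_{\theta'}$. Therefore
\[
e(\theta,\theta',f)\le\|\psi_\theta-\psi_{\theta'}-f\tilde\psi\|_2\le(\eps+o(1))(\|\theta-\theta_0\|+\|\theta'-\theta_0\|)
\]
as $\theta,\theta'\to\theta_0$. This settles an open neighborhood of $(\theta_0,\theta_0)$.

For any other pair, some step function makes $e$ arbitrarily small. For fixed $f$, $e$ is continuous in $(\theta,\theta')$, because the integrand is a Lipschitz function of $(\psi_\theta,\psi_{\theta'})$. By compactness, finitely many step functions serve all remaining pairs.
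\end{proof}

\begin{proof}[Proof of Theorem \ref{suban}]
We use three published facts.
\begin{enumerate}
\item[(F1)] The integral over some of the variables of a bounded globally subanalytic function, on a bounded domain, is a finite sum of finite products of globally subanalytic functions and logarithms of positive such functions (Comte, Lion and Rolin (2000); Cluckers and Miller (2011)).
\item[(F2)] The structure $\R_{\rm an,exp}$ is o-minimal. Both it and the globally subanalytic structure admit analytic cell decomposition (van den Dries and Miller (1994)).
\item[(F3)] If $f(y,\theta)$ is globally subanalytic and defined for small $y>0$, there are positive integers $q,\nu$ such that $t^\nu f(t^q,\theta)$ extends analytically to a neighborhood of $(0,\theta_0)$ for almost every $\theta_0$. This is the Puiseux theorem with parameters (Paw\l ucki (1984)), applied to $f$ or to $1/f$.
\end{enumerate}

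\textbf{Step 1: Assumption \ref{P2}.} The distribution function $F(x,\theta)$ has the form in (F1). Hence $F$ and $p=\partial F/\partial x$, set to $0$ where it does not exist, are definable in $\R_{\rm an,exp}$. By o-minimality, the sets $\{p_\theta>tp_{\theta'}\}$ have a bounded number of components. So Proposition \ref{examples}(a) applies.

\textbf{Step 2: The singularities.} Take a subanalytic cell decomposition, with $x$ as the last coordinate, on whose cells all functions in the formula for $F$ are analytic. Refine it in $\R_{\rm an,exp}$ so that it is compatible with $\{p=0\}$. Near almost every $\theta_0$ we obtain analytic functions $a_1<\dots<a_L$ of $\theta$ such that $p_\theta$ vanishes outside $[a_1(\theta),a_L(\theta)]$. Between consecutive graphs, $F$ is analytic, and $p$ is either positive or identically zero.

Fix $i$ and put $p_\pm(y,\theta)=p_\theta(a_i(\theta)\pm y)$. For almost every $\theta_0$, we have for small $y>0$ and $\theta$ near $\theta_0$
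\begin{equation}\label{puiseux}
p_\pm(y,\theta)=\sum_{l=0}^{l_0}y^{-\nu}F_l(y^{1/q},\theta)(\log y)^l,
\end{equation}
with $F_l$ analytic near $(0,\theta_0)$. For graphs added in the refinement, this follows from analyticity. For the other graphs, (F3) shows that each nonzero subanalytic factor is, for almost every $\theta_0$, a power of $y$ times a non-vanishing analytic function of $(y^{1/q},\theta)$. Thus $F$ has the form (\ref{puiseux}), and differentiation in $y$ preserves this form.

A nonzero function of this form has a dominant monomial $y^\beta(\log y)^l$, whose coefficient is a nonzero analytic function of $\theta$. After discarding a null set, this coefficient does not vanish at $\theta_0$. Uniformly near $\theta_0$, the function then has constant sign and exact order $y^\beta|\log y|^l$, and its gradient in $\theta$ is at most of that order.

Since $p_{\theta_0}$ is bounded, the limits $c_\pm(\theta)=p_\pm(0+,\theta)$ exist and are analytic. The difference $p_\pm-c_\pm$ is zero or has $\beta>0$. Distinguishing whether or not $c_\pm$ vanishes identically, we obtain, for almost every $\theta_0$ and uniformly near it:
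\begin{itemize}
\item $\sqrt{p_\pm}$ and $\nabla_\theta\sqrt{p_\pm}$ are bounded;
\item $\partial_y\sqrt{p_\pm}$ has constant sign and exact order $w_\pm(y)$, where either $w_\pm=0$ or $w_\pm(y)=y^\gamma|\log y|^{\gamma'}$ with $\gamma>-1$;
\item the jump $c_+-c_-$ is either identically zero or bounded away from zero.
\end{itemize}

\textbf{Step 3: The effect of moving one singularity.} Fix a small $y_0>0$. Let $\chi$ be a smooth cutoff that equals $1$ on $[-y_0,y_0]$ and vanishes outside $[-2y_0,2y_0]$. Put $\sigma_{i\theta}(y)=\chi(y)\sqrt{p_\theta(a_i(\theta)+y)}$ and $w=1+w_++w_-$. We claim that, for small $v>0$ and uniformly near $\theta_0$,
\begin{equation}\label{omega}
v+\|\sigma_{i\theta}(\cdot+v)-\sigma_{i\theta}\|_2\asymp\omega_i(v):=
\begin{cases}\sqrt v&\text{if there is a jump,}\\ v\,\big(\int_v^{y_0}w^2\big)^{1/2}&\text{otherwise.}\end{cases}
\end{equation}
If there is a jump, the upper bound holds because $\sigma_{i\theta}$ is bounded and has bounded variation. The lower bound comes from $y\in(-v,0)$.

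Otherwise $\sigma_{i\theta}$ is absolutely continuous. Note that $w(y')\asymp w(y)$ for $y'\asymp y$, and that $\int_0^yw\lesssim y\,w(y)$. The increment is therefore $O(v\,w(|y|))$ for $|y|>2v$, and $O(v\,w(v))$ for $|y|\le2v$. As $v\,w(v)^2\lesssim\int_v^{2v}w^2$, the upper bound follows. Since the derivative has constant sign, the increment over $\pm[y,y+v]$ is at least $c\,v\,w_\pm(y)$ in absolute value for $v<y<y_0/2$. This gives the lower bound.

For $0<t\le1$ we have $w(tv)\lesssim w(v)/t$, whence $\int_{tv}^vw^2\lesssim v\,w(v)^2/t$. Thus, in both cases,
\begin{equation}\label{scale}
t\,\omega_i(v)\lesssim\omega_i(tv)\lesssim\sqrt t\,\omega_i(v)\qquad(0<t\le1).
\end{equation}
Beyond a small value of $v$ we continue $\omega_i$ as a multiple of $v$, which preserves (\ref{scale}).

The remainder $\sqrt{p_\theta}-\sum_i\sigma_{i\theta}(\cdot-a_i(\theta))$ is smooth in $(x,\theta)$ and has bounded support. By Step 2, $\|\sigma_{i\theta}-\sigma_{i\theta'}\|_2\lesssim\|\theta-\theta'\|$. Terms belonging to different $i$ have disjoint supports. So (\ref{omega}) yields, near $\theta_0$,
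\begin{equation}\label{hsim}
h(\theta,\theta')+\|\theta-\theta'\|\asymp\|\theta-\theta'\|+\sum_i\omega_i\big(|a_i(\theta)-a_i(\theta')|\big).
\end{equation}

\textbf{Step 4: Removing the extra term.} We show that $h(\theta,\theta')\gtrsim\|\theta-\theta'\|$ near almost every $\theta_0$. Within an open cell of $\Theta$, consider the set of $\theta$ for which the gradients $\nabla_\theta F(x,\theta)$, $x\notin\{a_i(\theta)\}$, do not span $\R^m$. This set is definable, so it is null or has interior points.

In the second case, take an interior point at which the span has maximal dimension $m'<m$. There are $x_1,\dots,x_{m'}$ whose gradients form a basis of the span throughout a neighborhood of this point. In that neighborhood choose a non-constant analytic arc $\theta(t)$, $0\le t\le1$, on which all $F(x_j,\cdot)$ are constant. Then $\partial_tF(x,\theta(t))=0$ unless $x=a_i(\theta(t))$ for some $i$. For all but finitely many $x$, this excludes only finitely many $t$. Since $F(x,\theta(t))$ is continuous in $t$, the law $P_{\theta(t)}$ is constant, which contradicts injectivity.

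So near almost every $\theta_0$ some map $\theta\mapsto(F(x_j,\theta))_{j\le m}$ is a local diffeomorphism. The claim follows from $|F(x,\theta)-F(x,\theta')|\le h(\theta,\theta')$. Hence $h$ itself is of the order of the right-hand side of (\ref{hsim}) on a ball $U$ around $\theta_0$.

\textbf{Step 5: Assumption \ref{P1}.} For $r\le1$ choose $v_i$ with $\omega_i(v_i)=r$. By (\ref{scale}), $v_i\gtrsim r^2$ and
\[
r\min(t,\sqrt t)\lesssim\omega_i(tv_i)\lesssim r\max(t,\sqrt t)\qquad(t\ge0).
\]
Define the positive definite matrix $T_r$ by
\[
\|T_r^{-1}z\|^2=\frac{\|z\|^2}{r^2}+\sum_i\frac{\langle\nabla a_i(\theta_0),z\rangle^2}{v_i^2}.
\]
Then $\|T_r\|\le r$. On $U$, Taylor's formula and $r^2\lesssim v_i$ give
\[
|a_i(\theta)-a_i(\theta')|\lesssim v_i\|u-u'\|(1+\|u\|+\|u'\|).
\]
This proves (\ref{P1a}) with $\alpha=1/2$.

Conversely, for $\theta\in U$ we have $\|\theta-\theta_0\|\lesssim h_0(\theta)$ and $|a_i(\theta)-a_i(\theta_0)|\lesssim v_i(1+h_0(\theta)/r)^2$. Linearizing $a_i$ causes an error of at most $Ch_0(\theta)^2\lesssim v_i(h_0(\theta)/r)^2$. Hence $\|u\|\lesssim(1+h_0(\theta)/r)^2$. Outside $U$, the function $h_0$ is bounded away from zero by injectivity, weak continuity, and compactness, while $\|u\|\lesssim r^{-2}$. This proves (\ref{P1b}).
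\end{proof}

\section{Appendix: Entropy Bounds}\label{appB}

Bracketing each level set separately would cost one logarithm for the number of levels and another for the choice of each set. We avoid the second one by bracketing each level set inside the upper bracket of the next larger set, so that the costs telescope.

\begin{lem}\label{entropy}
Let $\mathcal C$ have bracketing dimension at most $d$, and let $\sigma,\eps\in(0,1]$. Consider the functions $f:\Omega\to[0,1]$ with $\|f\|_P\le\sigma$ and $\{f>t\}\in\mathcal C$ for all $t>0$. They can be covered by at most
\[
\exp\big(Cd\,\eps^{-1}\log^2(e/\eps)\log(e/\sigma)\big)
\]
brackets of $L^2(P)$-size $7\eps\sigma$.
\end{lem}

\begin{proof}
Put $t_j=(1+\eps)^{-j}$ and $w_j=t_{j-1}-t_j$. Let $I\ge1$ be minimal with $t_I\le\eps\sigma$, so that $I\lesssim\eps^{-1}\log(e/(\eps\sigma))$. The sets $C_j=\{f>t_j\}$, $1\le j\le I$, increase with $j$, and
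\begin{equation}\label{layer}
(1+\eps)^{-1}\sum_jw_j1_{C_j}\le f\le\sum_jw_j1_{C_j}+t_I,\qquad \sum_jw_jt_{j-1}1_{C_j}\le4f^2 .
\end{equation}
Let $m_j$ be the smallest number of the form $2^{-i}$ that is at least $\max(P(C_j),\sigma^2)$. The sequence $(m_j)$ is nondecreasing, so there are at most $2^{I+1}\sigma^{-2}$ possibilities for it. By (\ref{layer}) and $\sum_jw_jt_{j-1}\le1$, we have $\sum_jw_jt_{j-1}m_j\le10\sigma^2$.

Fix $(m_j)$, and put $U_{I+1}=\Omega$ and $m_{I+1}=1$. Suppose that $U_{j+1}\supseteq C_j$ with $P(U_{j+1})\le2m_{j+1}$ has been chosen. Take brackets for $\mathcal C$ under $P(\cdot|U_{j+1})$ of size $\eps^2m_j/(2m_{j+1})$, and intersect them with $U_{j+1}$. If $U_{j+1}$ is null, use the single pair $(\emptyset,U_{j+1})$. We obtain $L_j\subseteq C_j\subseteq U_j$ with $P(U_j\setminus L_j)\le\eps^2m_j$, and hence $P(U_j)\le2m_j$. The number of possible outcomes of this recursion is at most
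\[
\prod_{j=1}^I\Big(\frac{2e\,m_{j+1}}{\eps^2m_j}\Big)^d\le(2e/\eps^2)^{dI}\sigma^{-2d}.
\]
This gives the asserted count.

By (\ref{layer}), $f$ lies between $l=(1+\eps)^{-1}\sum w_j1_{L_j}$ and $u=\sum w_j1_{U_j}+t_I$. Here $u-l=\sum w_j1_{U_j\setminus L_j}+\eps l+t_I$ and $\|l\|_P\le\sigma$. Since $\sum_{i\ge j}w_i\le t_{j-1}$,
\[
P\Big(\sum_jw_j1_{U_j\setminus L_j}\Big)^2\le2\sum_jw_jt_{j-1}P(U_j\setminus L_j)\le20\eps^2\sigma^2 .
\]
Thus $\|u-l\|_P\le7\eps\sigma$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{dev}]
Let $\mathcal F$ consist of the positive and negative parts of the members of $\G_K$, together with the squares of these parts. For $\sigma\in[\delta,1]$, put
\[
Z_\sigma=\sup\{|(\hat P-P)f|:f\in\mathcal F,\ \|f\|_P\le\sigma\}.
\]
By Lemma \ref{entropy}, the bracketing integral $\mathcal I$ of this class, taken up to $\sigma$, is at most $C\sigma\sqrt{d_K\log(e/\sigma)}\le C\sigma\delta\sqrt k$. Lemma 3.4.2 in van der Vaart and Wellner (1996) gives
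\[
\mathrm EZ_\sigma\lesssim\frac{\mathcal I}{\sqrt k}+\frac{\mathcal I^2}{\sigma^2k}\lesssim\sigma\delta .
\]
By Talagrand's inequality (Theorem 3.3.9 in Gin\'e and Nickl (2016)), $Z_\sigma\lesssim\mathrm EZ_\sigma+\sigma\sqrt{x/k}+x/k$ with probability at least $1-e^{-x}$. Take $x=3\log n$, and use a union bound over the at most $1+\log_2n$ values $\sigma=2^{-i}\in[\delta,1]$. With probability at least $1-1/n$, we have $Z_\sigma\lesssim\sigma\delta$ for all of them. For given $f$, use the smallest such $\sigma$ with $\sigma\ge\|f\|_P$.
\end{proof}

\section{Appendix: Stability of the Posterior}\label{appC}

\begin{prop}\label{stab}
Suppose Assumptions \ref{P1} and \ref{P2} hold. Let the data have law $P_{\theta_n}$ with $h_0(\theta_n)=O(n^{-1/2})$, and let $n'/n\to1$ and $\eta_n\to0$. Let $(S,\E,q)$ be independent of the last $n'$ observations, and let it satisfy (\ref{c1})--(\ref{c3}) with probability tending to one. Then $\hat\Pi_n$, as defined in (\ref{post}), satisfies (\ref{tvh}) for every $b\ge0$.
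\end{prop}

\begin{proof}
Put $r=n^{-1/2}$. Let $\Pi_n'$ be the exact posterior based on the last $n'$ observations. We compare each of $\Pi_n$ and $\hat\Pi_n$ with $\Pi'_n$. The first comparison does not involve $(S,\E,q)$. The second involves only this triple and the last $n'$ observations. By independence, it suffices to carry it out along an arbitrary non-random sequence of triples satisfying (\ref{c1})--(\ref{c3}).

Each of the three measures is then a posterior in a model $Q_\theta$, based on $\nu\in\{n,n'\}$ observations with true law $Q_*$. For the exact posteriors, $Q_\theta=P_\theta$ on $\Theta$ and $Q_*=P_{\theta_n}$. For $\hat\Pi_n$, $Q_\theta=q_\theta$ on $S$ and $Q_*=P_{\theta_n}^\E$. Steps 1 and 2 treat all three at once. Let $R=2^{i_0}$ be large.

\textbf{Step 1: Tests.} By (\ref{c2}) and (\ref{c3}), we have for large $n$
\[
h(Q_\theta,Q_{\theta'})\le h(\theta,\theta')+2\eta_nr,\qquad h(Q_\theta,Q_*)\ge h_0(\theta)/2\quad\text{if }h_0(\theta)>Rr.
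\]
Let $\Sigma_i=\{2^ir<h_0\le2^{i+1}r\}$ for $i\ge i_0$. By Lemma \ref{geom}(b) there is $r_*>0$ such that, whenever $2^{i+1}r\le2r_*$, the shell $\Sigma_i$ is covered by at most $C$ sets of $h$-diameter at most $2^ir/8$.

If $h(Q,Q_*)=H$, there is a test of $Q_*^\nu$ against all $Q'^\nu$ with $h(Q',Q)<H/2$ whose errors are both at most $e^{-\nu H^2/8}$; see Birg\'e (1983), or Proposition D.8 in Ghosal and van der Vaart (2017). We use one such test for each covering set. Its errors are at most $e^{-c4^i}$.

The remaining parameters satisfy $h_0(\theta)>r_*$. By (\ref{c1}), they occur only for the exact posteriors. Fix $K$ with $\eps_K<1/8$. By (\ref{sep}), for each such $\theta$ there is $f\in\G_K$ with $(P_\theta-P_{\theta_0})f\ge3r_*^2/4$. Reject if the empirical mean of some $f\in\G_K$ differs from $P_{\theta_n}f$ by more than $r_*^2/4$. The error of the first kind tends to zero by Proposition \ref{dev}. The error of the second kind is at most $e^{-cn}$ by Hoeffding's inequality. This construction works for any fixed $r_*>0$.

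Let $\phi$ be the maximum of all these tests. Then $Q_*^\nu\phi\le C\sum_{i\ge i_0}e^{-c4^i}+o(1)$.

\textbf{Step 2: Tails.} Let $\Xi_R$ be the integral of $(1+h_0/r)^b$ over $\{h_0>Rr\}$ with respect to the posterior under consideration. For $\eps\in(0,1)$, put $B_\eps=\{\theta:h(\theta,\theta_n)\le\eps r\}$, and let $\bar Q$ be the mixture of the $Q_\theta^\nu$ under $\Pi(\cdot|B_\eps)$. Then $\|\bar Q-Q_*^\nu\|_{TV}\le\eps+\eta_n$. Moreover, $\bar Q\le\Pi(B_\eps)^{-1}\int Q^\nu_\theta\,\Pi(d\theta)$. Bayes' formula and Lemma \ref{geom} therefore give
\begin{align*}
\bar Q[(1-\phi)\Xi_R]&\le\frac1{\Pi(B_\eps)}\int_{h_0>Rr}(1+h_0(\theta)/r)^b\,Q_\theta^\nu(1-\phi)\,\Pi(d\theta)\\
&\le C_\eps\Big(\sum_{i\ge i_0}2^{i(b+Am)}e^{-c4^i}+n^Ce^{-cn}\Big).
\end{align*}
Now
\[
Q_*^\nu\min(1,\Xi_R)\le Q_*^\nu\phi+\eps+\eta_n+\bar Q[(1-\phi)\Xi_R].
\]
Letting $n\to\infty$, then $R\to\infty$, and then $\eps\to0$ yields
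\begin{equation}\label{tail}
\lim_{R\to\infty}\limsup_{n\to\infty}Q_*^\nu\min(1,\Xi_R)=0.
\end{equation}
In particular, the second assertion in (\ref{tvh}) holds.

\textbf{Step 3: The center.} Fix $R$, and let $B=B(Rr)$. For large $n$ we have $B_\eps\subseteq B\subseteq S$. Let $\mathbb J$ be the joint law of $\theta\sim\Pi(\cdot|B)$ and $X\sim P_\theta^n$. Let $\tilde{\mathbb J}$ be any other joint law of $(\theta,X)$. For any versions of the conditional laws of $\theta$ given $X$, the triangle inequality gives
\begin{equation}\label{cond}
\int\|\mathbb J(\cdot|x)-\tilde{\mathbb J}(\cdot|x)\|_{TV}\,\mathbb J_X(dx)\le2\|\mathbb J-\tilde{\mathbb J}\|_{TV},
\end{equation}
where $\mathbb J_X$ is the marginal law of $X$.

First take $\theta\sim\Pi(\cdot|B)$ and $X\sim P_{\theta_0}^{n-n'}\otimes P_\theta^{n'}$. The conditional law of $\theta$ is $\Pi_n'(\cdot|B)$. The right-hand side of (\ref{cond}) is at most $2R\sqrt{(n-n')/n}$, which tends to zero.

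Next fix $\eps'>0$. Choose an $\eps'r$-net of $B$ whose size is bounded in $n$, and let $\kappa$ be the kernel that Lemma \ref{part}(b) provides for this net. By (\ref{c2}), $h(P_\vt,P^\E_\vt\kappa)=o(r)$ at the points $\vt$ of the net. Kernels do not increase $h$, so (\ref{c3}) gives
\[
\sup_{\theta\in B}h(P_\theta,q_\theta\kappa)\le2\eps'r+o(r).
\]
Now take $\theta\sim\Pi(\cdot|B)$ and $X\sim P_{\theta_0}^{n-n'}\otimes(q_\theta\kappa)^{n'}$. The conditional law of $\theta$ is $\hat\Pi_n(\cdot|B)$, whatever $\kappa$ is. The right-hand side of (\ref{cond}) is at most $4\eps'+o(1)$, and $\eps'$ was arbitrary.

Thus the total variation distances between the three posteriors, conditioned on $B$, tend to zero in $\mathbb J_X$-mean. Every statistic $Y$ with values in $[0,1]$ satisfies
\[
P^n_{\theta_n}Y\le\eps+\frac{\Pi(B)}{\Pi(B_\eps)}\,\mathbb J_XY,
\]
and the ratio is bounded in $n$ by Lemma \ref{geom}. Hence these distances also tend to zero in $P_{\theta_n}^n$-probability.

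\textbf{Step 4: Conclusion.} Let $\mu_1,\mu_2$ be two of the posteriors, with tail integrals $\Xi_R^{(1)},\Xi_R^{(2)}$. Since $(1+R)^b\mu_i(B^c)\le\Xi^{(i)}_R$,
\[
\int(1+h_0/r)^b\,d|\mu_1-\mu_2|\le2(1+R)^b\|\mu_1(\cdot|B)-\mu_2(\cdot|B)\|_{TV}+2\Xi_R^{(1)}+2\Xi_R^{(2)}.
\]
Step 3 and (\ref{tail}) complete the proof.
\end{proof}

\section{Appendix: Proof of Theorem \ref{lower}}\label{appD}

\textbf{Step 1: A family of models.} Let $\varphi_0=\sqrt2\,(1_{[1/2,3/4)}-1_{[3/4,1]})$, and let $I_l=[2^{-l-1},2^{-l})$ for $l\ge1$. We use densities
\[
p_\theta=1+\sum_{l\ge0}b_l(\theta)\varphi_l
\]
with the following properties.
\begin{itemize}
\item For $l\ge1$, the function $\varphi_l$ is supported in $I_l$, has integral zero, and satisfies $1\le\|\varphi_l\|_2\le4$. Each of its upper and lower level sets is a union of at most three intervals.
\item All $b_l$ are $4$-Lipschitz, with $|b_l(\theta)|\le|\theta|$ and $|b_l\varphi_l|\le3/4$. For $l\ge1$, their supports are disjoint and each is bounded away from $0$.
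\item Either $b_0(\theta)=\theta$, in Part (a), or $b_0(\theta)=\theta-\sum_{l\ge1}b_l(\theta)$, in Part (b).
\end{itemize}
For any pair $\theta,\theta'$, at most three indices $l$ have a nonzero coefficient. It follows that all such models belong to $\mathfrak M$.

We add the terms $(b_l,\varphi_l)$ one at a time. Given the earlier terms, we show below that the next term can be chosen so that the procedure fails at a sample size $n_l$, with probability bounded below independently of $l$. Here $n_l$ can be arbitrarily large, and the support of $b_l$ can be arbitrarily close to $0$.

All later terms then alter the model only for $|\theta|\le t'$, where $t'$ is as small as we please. At sample size $n_l$, this changes the joint law of the data and the calls by at most $C(n_l+k(n_l))t'$ in total variation. The likelihood lies between $4^{-n_l}$ and $2^{n_l}$, so the change in $\bar\theta_{n_l}$ also tends to zero with $t'$, uniformly in the data. Hence the failures at all $n_l$ persist in the final model.

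It remains to carry out one step. Fix $l$, and let $n\to\infty$ along a subsequence on which $k/(n\log n)$ converges to its lower limit.

\medskip\noindent\textbf{Step 2: Part (b).} Choose $t=t_n$ with $\sqrt n\,t\to\infty$ and $(k+n)t^2=o(\log n)$. Let $b_l(\theta)=\theta\chi(|\theta|)$, where $\chi$ is the tent function that vanishes outside $[t/2,2t]$ and equals $1$ at $t$. Divide $I_l$ into $L=\lfloor\sqrt n\rfloor$ equal intervals, with $L^2$-normalized Haar functions $e_1,\dots,e_L$. Each $e_j$ is an admissible choice of $\varphi_l$ for large $n$.

As a reference, use the model with the same coefficients but with $\varphi_l=0$. In it, $P_t$ and $P_{-t}$ are both uniform, and all densities equal $1$ on $I_l$. Fix a true parameter $\pm t$. Let $\Lambda_j$ be the likelihood ratio, with respect to the reference model, of the data and the calls when $\varphi_l=e_j$. Conditioning successively on the past shows that, under the reference model,
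\[
\mathrm E\Lambda_j\Lambda_{j'}=1\quad(j\ne j'),\qquad \mathrm E\Lambda_j^2\le(1+4t^2)^{k+n}=n^{o(1)}.
\]
Hence $L^{-1}\sum_j\Lambda_j\to1$ in $L^2$. Under the reference model, one of the events $\check\theta_n\ge0$ and $\check\theta_n\le0$ has probability at least $1/2$. For large $n$ there are therefore an index $j$ and $\theta_n\in\{-t,t\}$ such that $|\check\theta_n-\theta_n|\ge t$ has probability at least $1/3$. This proves (b).

\medskip\noindent\textbf{Step 3: The alternatives for Part (a).} Let $\beta(u)=\max(-1,\min(u,1))$. Let $\beta_n$ be the odd continuous function that equals $\beta$ on $[2/\log n,\log n]$, vanishes on $[0,1/\log n]$ and on $[1+\log n,\infty)$, and is linear in between. Put $b_l(\theta)=n^{-1/2}\beta_n(\sqrt n\,\theta)$.

We hide $L=\lfloor\frac14\log_2n\rfloor$ signs on a geometric staircase, in the spirit of Birg\'e (1987). Write $I_l=[a,a+2w)$. For $j=1,\dots,L$, let $e_j$ be the normalized Haar function on $[a+w4^{-j},a+w4^{1-j})$. For $\xi\in\{-1,1\}^L$, put
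\[
\varphi^\xi=L^{-1/2}\Big(\sum_{j=1}^L(3|e_j|+\xi_je_j)-c_L1_{[a+w,a+2w)}\Big).
\]
The constant $c_L$ makes the integral zero and does not depend on $\xi$. We have $\|\varphi^\xi\|_2^2=10+O(1/L)$ and $\|\varphi^\xi\|_\infty=O(n^{1/4})$. The larger value on block $j$ equals the smaller value on block $j+1$, so the condition on level sets holds. Hence every $\varphi^\xi$ is admissible for large $n$.

Under $\theta_0=0$ the data are uniform, whatever $\xi$ is. Put
\[
Y=n^{-1/2}\sum_i\varphi_0(X_i),\qquad W^\xi=n^{-1/2}\sum_i\varphi^\xi(X_i).
\]
By Taylor's formula, the log-likelihood at $\theta=u/\sqrt n$ equals $\mathcal L(u,Y,W^\xi)+o_P(1)$ uniformly for bounded $u$, where
\[
\mathcal L(u,y,z)=uy+\beta(u)z-u^2/2-5\beta(u)^2.
\]
Since $\log(1+x)\le x-x^2/4$ for $|x|\le3/4$, the log-likelihood is also at most $O_P(1)|u|-u^2/8$ on all of $\Theta$, with probability tending to one. These bounds hold along any sequence of sign vectors. So the exact posterior mean $\bar\theta_n^\xi$ in the model with $\varphi_l=\varphi^\xi$ satisfies
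\begin{equation}\label{mu}
\sqrt n\,\bar\theta_n^\xi=\mu(Y,W^\xi)+o_P(1),\qquad \mu(y,z)=\frac{\int u\,e^{\mathcal L(u,y,z)}du}{\int e^{\mathcal L(u,y,z)}du}.
\end{equation}
The derivative $\partial\mu/\partial z$ is the covariance of $u$ and $\beta(u)$ under a positive density. It is therefore continuous and strictly positive.

\medskip\noindent\textbf{Step 4: The signs cannot be learned.} Draw $\xi$ uniformly. Let $\mathcal T$ consist of the data, the calls, and the randomization of the procedure. Let $\xi'$ be a conditionally independent copy of $\xi$ given $\mathcal T$. Each factor of the likelihood of $\mathcal T$ involves at most one sign, so the signs are independent given $\mathcal T$.

Flipping $\xi_j$ changes the law of a single call by at most $C/(nL)$ in Kullback--Leibler divergence. Condition on the data $X$, and let $f_\pm$ be the densities of $\mathcal T$ given $\xi_j=\pm1$. By the chain rule and convexity, their divergence is at most $Ck/(nL)\le C'$. The Bretagnolle--Huber inequality (Lemma 2.6 in Tsybakov (2009)) gives
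\[
\Pr(\xi_j\ne\xi_j'\mid X)=\int\frac{f_+f_-}{f_++f_-}\ge\frac12\int\min(f_+,f_-)\ge\frac14e^{-C'}=:c_1 .
\]
With $Z_j=n^{-1/2}\sum_ie_j(X_i)$ and $\mathcal D=\{j:\xi_j\ne\xi_j'\}$, we have
\[
W^\xi-W^{\xi'}=2L^{-1/2}\sum_{j\in\mathcal D}\xi_jZ_j.
\]
We bound this difference from below in three stages.
\begin{itemize}
\item Since $\mathrm EZ_j^2=1$ and $\mathrm EZ_j^4\le4$ for large $n$, the Paley--Zygmund inequality gives $\sum_jZ_j^2\ge L/2$ with probability at least $1/16$.
\item Given $X$, the ratio $\sum_{\mathcal D}Z_j^2/\sum_jZ_j^2$ lies in $[0,1]$ and has mean at least $c_1$. It is therefore at least $c_1/2$ with probability at least $c_1/2$.
\item Given $\mathcal T$ and $\mathcal D$, the signs $\xi_j$, $j\in\mathcal D$, are independent and symmetric. By the Paley--Zygmund inequality, $(\sum_{\mathcal D}\xi_jZ_j)^2\ge\frac12\sum_{\mathcal D}Z_j^2$ with probability at least $1/12$.
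\end{itemize}
Consequently, $(W^\xi-W^{\xi'})^2\ge c_1/2$ with probability at least $c_1/384$.

The second moments of $Y$, $W^\xi$, and $W^{\xi'}$ are at most $16$, and $\partial\mu/\partial z$ is bounded away from zero on compact sets. By (\ref{mu}) there are thus $c_2,c_3>0$, not depending on $l$, such that for large $n$
\[
\Pr\big(\sqrt n\,|\bar\theta_n^\xi-\bar\theta_n^{\xi'}|\ge2c_2\big)\ge2c_3 .
\]
The estimator $\check\theta_n$ is a function of $\mathcal T$, and the pairs $(\mathcal T,\xi)$ and $(\mathcal T,\xi')$ have the same law. Hence $\Pr(\sqrt n\,|\check\theta_n-\bar\theta_n^\xi|\ge c_2)\ge c_3$. The same bound then holds for at least one fixed $\xi$, and we take $\varphi_l=\varphi^\xi$. This proves (a). \qed

\end{document}
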